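# On the size of approximate centroid sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $\varepsilon$-approximate centroid set for an $n$-point set $X\subset\mathbf R^d$ contains, for every nonempty $S\subseteq X$, a point whose distance from the centroid of $S$ is at most $\varepsilon$ times the quadratic-mean radius of $S$. Matoušek constructed such sets with $O(n\varepsilon^{-d}\log\frac1\varepsilon)$ points. We show that the logarithm belongs in the denominator: for every fixed $d\ge2$, the optimal size is $\Theta(n\varepsilon^{-d}\log\log\frac1\varepsilon/\log\frac1\varepsilon)$. We also find the optimal size for $d=1$, and for every lower bound on $|S|$. If the points of $S$ may carry weights, then $O(d^4n\varepsilon^{-d})$ points suffice, and for each full-dimensional $X$ the optimal size as $\varepsilon\to0$ is given by the volume of a hyperbolic polytope.

## 1 Introduction

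We consider the problem of choosing, for a given $n$-point multiset $X\subset\mathbf R^d$, a small set that contains a good center for every possible cluster. A *cluster* is a nonempty submultiset $S\subseteq X$. Its centroid and its quadratic-mean radius are

$$c(S)=\frac1{|S|}\sum_{x\in S}x,\qquad \rho(S)=\Big(\frac1{|S|}\sum_{x\in S}\|x-c(S)\|^2\Big)^{1/2}.$$

The *tolerance ball* of $S$ is the closed ball with center $c(S)$ and radius $\varepsilon\rho(S)$, and a set $C$ *serves* $S$ if it meets this ball. Following Matoušek [9], we call $C$ an *$\varepsilon$-approximate centroid set for cluster size $\ge s$* if it serves all clusters with at least $s$ points. (Our $\varepsilon$ is his $\varepsilon/3$.)

Let $N_d(n,s,\varepsilon)$ be the size of a smallest such set, maximized over $X$. We determine this function up to a constant factor. Throughout, $\log$ is the binary logarithm and $\ell=\log\frac1\varepsilon$.

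**Theorem 1.1** *For every fixed $d$ there are constants $\varepsilon_d>0$ and $K_d$ such that for all $0<\varepsilon\le\varepsilon_d$, $s\ge1$, and $n\ge K_d(s+\ell^2)$,*

$$N_d(n,s,\varepsilon)=\Theta\Big(\frac{n\,\varepsilon^{-d}}{s+\ell/\log\ell}\Big)\quad(d\ge2),\qquad N_1(n,s,\varepsilon)=\Theta\Big(\frac{n}{\varepsilon\sqrt{s+\ell}+\varepsilon^2s}\Big).$$

*The upper bounds hold for all $n$, and the lower bounds are attained by sets of distinct points.*

A *weighted cluster* is a probability distribution on $X$; its centroid, radius, and tolerance ball are defined by the corresponding expectations. Let $N^*(X,\varepsilon)$ be the size of a smallest set serving all weighted clusters. Here we can also control the dependence on the dimension.

**Theorem 1.2** *For all $d$, all $n$-point sets $X\subset\mathbf R^d$, and all $0<\varepsilon\le1$, we have $N^*(X,\varepsilon)=O(d^4n\varepsilon^{-d})$, with an absolute constant. For fixed $d$, a set of $O(n\varepsilon^{-d})$ points serving all weighted clusters can be computed in time $O(n\log n+n\varepsilon^{-d})$.*

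For the next result, we regard $\mathbf R^d\cup\{\infty\}$ as the boundary of the hyperbolic space $\mathbf H^{d+1}$ in the upper half-space model. Let $V(X)$ be the volume of the hyperbolic convex hull of $X\cup\{\infty\}$. Let $\omega_d$ be the volume of the unit ball in $\mathbf R^d$, and let $\theta_d$ be the least density of a covering of $\mathbf R^d$ by unit balls.

**Theorem 1.3** *For every finite set $X$ that affinely spans $\mathbf R^d$,*

$$\lim_{\varepsilon\to0}\varepsilon^dN^*(X,\varepsilon)=\frac{d\,\theta_d}{\omega_d}\,V(X).$$

*Let $\gamma_d$ be the supremum, over all such $X$, of this limit divided by $|X|$. Then*

$$\frac{\theta_d}{32d}\le\gamma_d\le\frac{e^8\theta_d}{d}.$$

*Moreover, $\gamma_1=\pi/2$ and $\gamma_2=8v_3/\sqrt{27}=1.562\ldots$, where $v_3$ is the volume of the regular ideal tetrahedron.*

Since $\theta_d=\Omega(d)$ and $\theta_d=O(d\log 2d)$ (see [15]), the constant $\gamma_d$ lies between $\Omega(1)$ and $O(\log 2d)$.

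**Centroid sets and $k$-clustering.** For every point $p$,

$$\sum_{x\in S}\|x-p\|^2=|S|\big(\rho(S)^2+\|p-c(S)\|^2\big).$$

Thus the tolerance ball consists of exactly those centers whose cost for $S$ is within a factor $1+\varepsilon^2$ of the best possible. Restricting the centers of a $k$-means problem to a centroid set therefore loses at most this factor, for all $k$ at once and under any constraints on the partition.

**Previous work.** Hasegawa et al. [6] observed that $X$ itself works for $\varepsilon=1$. The sampling lemma of Inaba, Katoh, and Imai [7] gives centroid sets of size $n^{\lceil1/\varepsilon^2\rceil}$ in any dimension.

Matoušek [9] proved $N_d(n,1,\varepsilon)=O(n\varepsilon^{-d}\ell)$. His construction became a standard way to discretize $k$-means (see, e.g., [8]), and Har-Peled and Mazumdar [5] applied it to weighted points. His bound is still the one quoted in recent work such as [3], which also needs candidates for weighted centroids. We know of no earlier improvement.

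For general $s$, the bound proved in [9] is $O(\frac ns\varepsilon^{-d}\log n\Phi)$, where $\Phi$ is the ratio of the largest to the smallest nonzero distance in $X$. Matoušek suggested, without proof, that $O(\frac ns\varepsilon^{-d}\ell)$ should be achievable. By Theorem 1.1, this is true for $d\ge2$, even without the factor $\ell$. It is false for $d=1$, where the answer for $s\ge\varepsilon^{-2}$ is of order $\frac ns\varepsilon^{-2}$.

The relation between Delaunay triangulations and ideal polytopes used in Section 7 is classical (see, e.g., Rivin [13]). Benjamini and Eldan [1] proved that the volume of a hyperbolic polytope is at most linear in its number of vertices. Their proof gives away a factor exponential in the dimension. As a by-product, we find the best constant up to an absolute factor (Corollary 7.2).

**Remarks and further work.** The quantity $\ell/\log\ell$ has a simple meaning. To place a centroid with precision $\varepsilon$ takes $\Theta(\ell)$ bits. In the extremal examples, each point of a cluster is chosen among $\ell^{\Theta(1)}$ possibilities, and so it supplies $\Theta(\log\ell)$ bits.

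The volume $V(X)$ is symmetric in the points of $X\cup\{\infty\}$. Hence the limit in Theorem 1.3 does not change if we keep one point of $X$ and invert all the others in a sphere centered at it.

The constructions for Theorem 1.1 are explicit, but we do not analyze their running time. It would be interesting to carry them out in $O(n\log n)$ time plus the size of the output, and to decide whether $d^4$ in Theorem 1.2 can be replaced by $\log 2d$.

## 2 Preliminaries

Unless stated otherwise, the constants in the $O(.)$ notation may depend on $d$. We write $B(y,r)$ for a closed ball, and $c,\rho$ for $c(S),\rho(S)$. A *power of two* is a number $2^j$ with $j\in\mathbf Z$.

**Greedy orderings.** Order a finite set $Y$ as in Gonzalez [4], so that each point is as far as possible from the set of its predecessors. Let $\lambda(y)$ be the distance of $y$ from that set, with $\lambda=\infty$ for the first point. Put $Y_r=\{y:\lambda(y)>r\}$. Since $\lambda$ is nonincreasing along the ordering, we have:

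(G1) $\|y-y'\|\ge\min(\lambda(y),\lambda(y'))$ for distinct $y,y'\in Y$.

(G2) Every point of $Y$ is within distance $r$ of $Y_r$.

**Graded grids.** We use a variant of the exponential grids of [5], in which the relative precision varies with the distance from the center. Given a point $y$ and a number $R>0$, we say that a (weighted) cluster has *level* $i\ge0$ if $2^{-i}R<\|c-y\|\le2^{1-i}R$.

**Lemma 2.1** *Let $w_0,w_1,\ldots$ be positive numbers tending to $0$. There is a set, consisting of $y$ and*

$$O\Big(\sum_{i:\,w_i>\varepsilon}(w_i/\varepsilon)^d\Big)$$

*other points, that serves, for every $i$, all weighted clusters of level $i$ with $\|c-y\|\le w_i\rho$.*

**Proof.** If $w_i\le\varepsilon$, the point $y$ serves these clusters. Otherwise their tolerance balls have radius at least $\varepsilon2^{-i}R/w_i$ and centers in $B(y,2^{1-i}R)$. A grid with $O((w_i/\varepsilon)^d)$ points meets all such balls. $\square$

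## 3 Anchors and large clusters

If the centroid of a cluster is some distance away from a point $y$, then other points of the cluster must pull it there. The next lemma locates these points and shows that they can be charged without any logarithmic loss. Its constants do not depend on $d$.

**Lemma 3.1** *Let $s\ge1$ be an integer, let $0<\eta\le1$, and let $K=2^{21}$. There is a set $Y\subseteq X$ with $|Y|\le2n/s$, and a family of triples $(y,R,a)$, called anchors, with the following properties. In each anchor, $y\in Y$, $R$ is a power of two, and $\frac1s\le a\le1$.*

(i) *The sum of $a$ over all anchors is $O(\frac ns\log\frac2\eta)$.*

(ii) *The points $y$ of any two anchors with the same $R$ are at distance at least $\eta R/4$.*

(iii) *Every cluster $S$ with $|S|\ge s$ and $c\notin Y$ has an anchor for which $q=\|c-y\|$ satisfies*

$$q\le(1+\eta)\operatorname{dist}(c,Y)\le16\rho,\qquad \frac q2\le R\le34\operatorname{diam}(S),$$

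*and*

$$\frac{q^2}{\rho^2}\le K\min\Big(\frac qR,\ \frac{a^2R}{q}\Big).\tag{1}$$

*For $s=1$, the set $Y$ consists of all distinct points of $X$, and* (iii) *holds for weighted clusters too, with $S$ denoting the support.*

**Proof.** We select $Y$ by a standard greedy rule (cf. [10]). For $x\in X$, let $r(x)$ be the least radius such that $B(x,r(x))$ contains at least $s/2$ points of $X$. Go through these balls in order of nondecreasing radius, and keep a ball if it is disjoint from all balls kept so far. Let $Y$ be the set of centers of the kept balls. Then $|Y|\le2n/s$, and $\operatorname{dist}(x,Y)\le2r(x)$ for all $x\in X$.

If $|S|\ge s$, then $B(c,\sqrt2\rho)$ contains at least $s/2$ points by Markov's inequality. Each of them has $r(x)\le2\sqrt2\rho$, and so $\operatorname{dist}(c,Y)\le5\sqrt2\rho\le8\rho$. For $s=1$ and a weighted cluster, we even have $\operatorname{dist}(c,Y)\le\rho$.

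Take a greedy ordering of $Y$. For $y\in Y$ and a power of two $R$, define

$$A(y,R)=\{x\in X:\tfrac R2<\|x-y\|\le R\},\qquad a(y,R)=\begin{cases}\min(1,|A(y,R)|/s)&\text{if }R\le\lambda(y)/8,\\ 1&\text{otherwise.}\end{cases}$$

The anchors are the triples $(y,R,a(y,R))$ with $a(y,R)>0$ and $R\le4\lambda(y)/\eta$. Property (ii) follows from (G1).

*Property* (i). Each $y$ has at most $6+\log\frac1\eta$ anchors with $R>\lambda(y)/8$. Call one of the remaining anchors *crowded* if some $y'\in Y$ satisfies $R/4<\|y'-y\|<2R$.

For a crowded anchor, (G2) gives a point $y''\in Y_{R/4}$ with $0<\|y''-y\|<3R$. Since $\lambda(y)\ge8R$, (G1) shows that $R/4<\lambda(y'')<3R$. So a given $y''$ arises for at most four values of $R$. For each of them it determines $y$, because two candidates for $y$ would be less than $6R$ apart, contrary to (G1). Hence at most $4|Y|$ anchors are crowded.

If the anchor is not crowded, then every $x\in A(y,R)$ has $R/4<\operatorname{dist}(x,Y)\le R$. So a given $x$ arises for at most two values of $R$, and again it determines $y$. The sum of $a$ over these anchors is therefore at most $2n/s$.

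*Property* (iii). Let $\delta=\operatorname{dist}(c,Y)>0$. By (G2), there is a $y\in Y_{\eta\delta}$ with $\delta\le q=\|c-y\|\le(1+\eta)\delta$. Thus $q\le16\rho$ and $q<2\lambda(y)/\eta$.

Let $x$ be a random point of the cluster, and let $\mu_R$ be the probability that $x\in A(y,R)$. Then $\mu_R\le a(y,R)$, also in the weighted case with $s=1$. Let $\mathcal R$ be the set of powers of two $R>q/2$ with $\mu_R>0$. Since $\mathbf E\|x-y\|\ge q$ and $\mathbf E\|x-y\|^2=\rho^2+q^2\le257\rho^2$, we get

$$\sum_{R\in\mathcal R}R\mu_R\ge\frac q2,\qquad\sum_{R\in\mathcal R}R^2\mu_R\le4\cdot257\rho^2.\tag{2}$$

Put

$$P=\max_{R\in\mathcal R}\ \min\Big(\frac qR,\frac{a(y,R)^2R}{q}\Big),\qquad R_0=\frac{q}{256P}.$$

If $R\in\mathcal R$ and $R\le R_0$, then $q/R>P$. Hence $a(y,R)^2\le Pq/R$, and $R\mu_R\le\sqrt{PqR}$. These terms contribute at most $4\sqrt{PqR_0}=q/4$ to the first sum in (2). The other terms contribute at most $4\cdot257\rho^2/R_0$, by the second inequality in (2). This quantity is therefore at least $q/4$, which gives $q^2/\rho^2\le KP$.

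Let $R$ attain the maximum defining $P$. Some point of the cluster is farther than $R/2$ from $y$, so $R\le2(q+\operatorname{diam}S)\le34\operatorname{diam}S$. If $R\le4\lambda(y)/\eta$, we have found the anchor. Otherwise we use the largest power of two $R'\le4\lambda(y)/\eta$. Then $q<R'<R$ and $a(y,R')=1$, and the minimum in (1) equals $q/R'\ge q/R\ge P$. $\square$

We now apply Lemma 2.1 to an anchor. By (1), a cluster of level $i$ with this anchor has $q\le w_i\rho$, where

$$w_i=\sqrt{2K}\,\min(2^{-i/2},\,a2^{i/2}).\tag{3}$$

These numbers are at most $\sqrt{2Ka}$, and they decrease geometrically on both sides of their maximum. This proves the following.

**Lemma 3.2** *The clusters with a given anchor $(y,R,a)$ can be served by $y$ and $O(a^{d/2}\varepsilon^{-d})$ other points. If $a\le\varepsilon^2/(2K)$, then $y$ alone suffices.* $\square$

**Proposition 3.3** *For all $n,s$ and $0<\varepsilon\le1$, we have $N_d(n,s,\varepsilon)=O(\frac ns\varepsilon^{-d})$ if $d\ge2$, and $N_1(n,s,\varepsilon)=O(n/(\varepsilon\sqrt s+\varepsilon^2s))$.*

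**Proof.** Use Lemma 3.1 with $\eta=1$, and take $Y$ together with the sets from Lemma 3.2. The size of $Y$ is within both bounds. For $d\ge2$ we have $\sum a^{d/2}\le\sum a=O(n/s)$. For $d=1$, only anchors with $a\ge a_0=\max(\frac1s,\frac{\varepsilon^2}{2K})$ contribute, and for these $\sum\sqrt a\le a_0^{-1/2}\sum a=O(n/(\sqrt s+\varepsilon s))$. $\square$

## 4 Small clusters

In this section $\varepsilon$ is sufficiently small. We put all points of $X$ into the centroid set, which takes care of clusters of diameter $0$. For the other small clusters, the idea is that in most places there are so few essentially different ones that we can list them all.

**Windows.** Take a greedy ordering of the distinct points of $X$. A *window of scale $\sigma$*, where $\sigma$ is a power of two, is a cube $Q=z+[-2\sigma,3\sigma]^d$ with $z\in\sigma\mathbf Z^d$. The points of $X_{\varepsilon^2\sigma}\cap Q$ are the *representatives* of $Q$, and $m(Q)$ is their number. We consider only windows with $m(Q)\ge2$.

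**Lemma 4.1** *We have $\sum_Qm(Q)=O(n\ell)$.*

**Proof.** By (G1), at most one representative of $Q$ has $\lambda>5\sqrt d\,\sigma$. So at least half of them satisfy $\varepsilon^2\sigma<\lambda\le5\sqrt d\,\sigma$. A given point satisfies this for $O(\ell)$ scales, and it lies in $O(1)$ windows of each scale. $\square$

Let $S$ be a cluster of positive diameter with $|S|\le2t$, where $t\le\ell$. Choose $\sigma$ with $\sigma/2<\operatorname{diam}S\le\sigma$. Two points realizing the diameter contribute at least $\sigma^2/8$ to $|S|\rho^2$, and so

$$\rho\ge\frac{\sigma}{4\sqrt t}\ge\varepsilon\sigma.\tag{4}$$

Assign to $S$ a window $Q$ of scale $\sigma$ such that $z+[0,\sigma)^d$ meets $S$. By (G2), we can move each point of $S$ by at most $\varepsilon^2\sigma$ to a representative of $Q$. At least two representatives are used, so indeed $m(Q)\ge2$. The centroid moves by at most $\varepsilon^2\sigma\le\varepsilon\rho$. Thus $S$ is served by the centroid of a multiset of $|S|$ representatives of its window.

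**The upper bound for $d\ge2$.** Let $t=\lceil\ell/((d+2)\log\ell)\rceil$. Proposition 3.3 handles the clusters of size at least $\max(s,t)$ within the bound of Theorem 1.1. It remains to treat the case $s<t$, where we serve all clusters of size less than $t$ by $O(n\varepsilon^{-d}/\ell)$ points.

Call a window *rich* if $m(Q)>\ell^{d+2}$. By Lemma 4.1, there are $O(n\ell^{-d-1})$ rich windows. By (4), the clusters of one window can be served by a grid with $O(\varepsilon^{-d}\ell^{d/2})$ points. This gives $O(n\varepsilon^{-d}/\ell)$ points in total.

In each of the $O(n\ell)$ other windows, we take the centroids of all multisets of fewer than $t$ representatives. There are at most $t\,\ell^{(d+2)(t-1)}\le\ell/\varepsilon$ of them. The total is $O(n\ell^2/\varepsilon)$, which is $O(n\varepsilon^{-d}/\ell)$ because $d\ge2$. $\square$

**The upper bound for $d=1$.** Proposition 3.3 handles the clusters of size at least $\max(s,\ell/32)$. It suffices to serve all clusters of size less than $\ell/32$ by $O(n/(\varepsilon\sqrt\ell))$ points.

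We treat separately the clusters with $t\le|S|<2t$, for each $t=1,2,4,\ldots$ up to $\ell/32$. Put $u=\ell/t\ge32$. This time, call a window *rich* if $m(Q)>t2^{u/8}$.

In a window that is not rich, the number of multisets of at most $2t$ representatives is

$$\binom{m(Q)+2t}{2t}\le(e\,2^{u/8})^{2t}\le2^{\ell/2}.$$

Taking all their centroids costs $O(n\varepsilon^{-1/2}\ell\log\ell)$ points over all windows and all $t$, which is negligible.

The number of rich windows is $Z=O(nu2^{-u/8})$. Apply Lemma 3.1 with $s=t$ and $\eta=1$, and put $L=2^{u/16}$. The set $Y\subseteq X$ is already in our centroid set. Consider a cluster with a rich window $Q$ of scale $\sigma$ and with anchor $(y,R,a)$.

First suppose that $R\ge\sigma/L$. By (iii), $R\le34\sigma$ and $y$ is within $16\sigma$ of $Q$. By (ii), a given window has $O(\sigma/R)$ such anchors for each $R$, and hence $O(L)$ in all. So $O(LZ)$ anchors occur in this case. By Lemma 3.2 and the Cauchy–Schwarz inequality, their clusters can be served by

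$$O\Big(\frac1\varepsilon\sqrt{LZ\cdot\frac nt}\Big)=O\Big(\frac{n}{\varepsilon\sqrt t}\sqrt u\,2^{-u/32}\Big)$$

points.

Next, suppose that $R<\sigma/L$. By (4), a cluster of level $i$ has $q/\rho\le8\sqrt t\,2^{-i}/L$. Combining this with (3), we may use Lemma 2.1 with

$$w_i=\min\big(8\sqrt t\,2^{-i}/L,\ \sqrt{2K}\,a2^{i/2}\big).$$

Summing two geometric series, and then using $a\ge1/t$, we get

$$\sum_iw_i=O\big((\sqrt t/L)^{1/3}a^{2/3}\big)=O(L^{-1/3}\sqrt t\,a).$$

By (i), all anchors together need $O(\frac{n}{\varepsilon\sqrt t}2^{-u/48})$ points in this case.

Since $t=\ell/u$, the two cases cost $O(\frac{n}{\varepsilon\sqrt\ell}\,u2^{-u/48})$ points. The values of $u$ are at least $32$ and form a geometric progression with ratio $2$. Hence the sum over all $t$ is $O(n/(\varepsilon\sqrt\ell))$. $\square$

## 5 Lower bounds

We construct multisets of at most $n$ points having many clusters of size at least $s$ with pairwise disjoint tolerance balls. Adding points does not affect these clusters. Finitely many disjoint closed balls stay disjoint under a small perturbation, so the points can also be made distinct.

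**The case $d\ge2$.** Put

$$b=\lfloor\ell^{1/(2d)}\rfloor,\qquad h=\lceil\ell/\log b\rceil,\qquad T=s+h,\qquad M=(d+1)T.$$

For small $\varepsilon$ we have $b\ge4$, $h=\Theta(\ell/\log\ell)$, $b^{-h}\le\varepsilon$, and $b^d\le\sqrt\ell\le T$. Let $D=\{0,\ldots,b-1\}^d$, and let $e_1,\ldots,e_d$ be the standard basis. The multiset $X$ consists of

- the sets of *digits* $b^iD$, for $1-h\le i\le J-1$;
- $T$ copies of $b^je_k$, for $1\le j\le J$ and $1\le k\le d$;
- $M$ further copies of the origin.

It has at most $M(J+1)+h\sqrt\ell$ points. For $n\ge K_d(s+\ell^2)$, we can thus take $J=\Omega(n/T)$.

Fix $j\in\{1,\ldots,J\}$, and let $v\in b^{j-h}\mathbf Z^d\cap[0,Tb^j]^d$. Expanding the coordinates in base $b$, we write $v$ as a sum of at most $T$ copies of each $b^je_k$ and of one digit from each of $b^{j-h}D,\ldots,b^{j-1}D$. We add copies of the origin to obtain a cluster of size exactly $M$. Its centroid is $v/M$. All its points have norm at most $\sqrt d\,b^j$, so its tolerance ball has radius at most $\varepsilon\sqrt d\,b^j$.

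Since $b^{-h}\le\varepsilon$, there is an integer multiple $g$ of $b^{j-h}$ between $3\varepsilon\sqrt dMb^j$ and $4\varepsilon\sqrt dMb^j$. We use the vectors $v\in g\mathbf Z^d\cap[\frac12Tb^j,Tb^j]^d$. There are $\Omega(\varepsilon^{-d})$ of them, and their tolerance balls are pairwise disjoint.

For small $\varepsilon$, all points of these balls have first coordinate in $\frac{b^j}{d+1}[\frac38,\frac98]$. Since $b\ge4$, balls belonging to different $j$ are disjoint too. We obtain $\Omega(n\varepsilon^{-d}/T)$ disjoint balls, as required.

**The case $d=1$.** Put

$$h=\lceil\ell\rceil,\qquad M=s+2h+2,\qquad\nu=\lceil64\varepsilon^2M\rceil,\qquad p=\nu/M,\qquad\tau=2\varepsilon/\sqrt p.$$

For small $\varepsilon$ we have $\nu(h+1)\le M$ and $2^{-h}\le\tau\le\frac14$. Let $X$ consist of $M$ copies of $0$ and $\nu$ copies of $2^i$ for each $-h\le i\le2J$. It has at most $2M+2\nu J$ points, so we can take $J=\Omega(n/\nu)$.

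Fix an even $j\in[0,2J]$, and let $v\in[2^j,2^{j+1})$ be an integer multiple of $2^{j-h}$. Take $\nu$ copies of each term of the binary expansion of $v$, and add zeros to obtain a cluster of size $M$. Its centroid is $pv$, and $\rho^2\le\frac43p4^j$. So its tolerance ball has radius at most $\tau p2^j$.

Starting at $v=2^j$ and proceeding in equal steps of length between $3\tau2^j$ and $4\tau2^j$, we get at least $1/(4\tau)$ disjoint balls. They lie in $p2^j[\frac34,\frac94]$, and these intervals are disjoint for different even $j$. The total number of balls is

$$\Omega\Big(\frac{n}{\nu\tau}\Big)=\Omega\Big(\frac n{\varepsilon\sqrt{\nu M}}\Big)=\Omega\Big(\frac{n}{\varepsilon\sqrt M+\varepsilon^2M}\Big).$$

Since $M=\Theta(s+\ell)$ and $\varepsilon^2\ell\le\varepsilon\sqrt\ell$, this completes the proof of Theorem 1.1. $\square$

## 6 Weighted clusters

We prove Theorem 1.2. Both constructions contain $X$, so we only need to consider weighted clusters with $c\notin X$.

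**A bound for all dimensions.** In this part all constants are absolute. We use a theorem of Rogers [14]: a ball of radius $r>1$ in $\mathbf R^d$ can be covered by $O(d^{5/2}r^d)$ unit balls.

Apply Lemma 3.1 with $s=1$ and $\eta=1/d$. All anchors have $a=1$, so there are $O(n\log2d)$ of them. Every weighted cluster has an anchor with

$$q\le(1+\eta)\rho,\qquad q\le2R,\qquad q^2/\rho^2\le Kq/R.$$

Let $r_i=2R(1+\eta)^{-i}$ for $i\ge0$. If $r_{i+1}<q\le r_i$, then $r_i\le w_i\rho$, where

$$w_i=\min\big((1+\eta)^2,\ \sqrt{8K}\,(1+\eta)^{-i/2}\big).$$

If $w_i\le\varepsilon$, then $y$ serves the cluster. Otherwise we cover $B(y,r_i)$ by $O(d^{5/2}(w_i/\varepsilon)^d)$ balls of radius $\varepsilon r_i/w_i$, and one of their centers serves it.

We always have $w_i^d\le e^2$. For a suitable $i_0=O(d)$ and all $i\ge i_0$, we also have $w_i^d\le2^{-(i-i_0)/2}$. Hence $\sum_iw_i^d=O(d)$. The total number of points is $O(d^{7/2}\log(2d)\,n\varepsilon^{-d})=O(d^4n\varepsilon^{-d})$.

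**An algorithm for fixed dimension.** By Callahan and Kosaraju [2], one can compute in $O(n\log n)$ time a set of $O(n)$ ordered pairs of points of $X$ with the following property. For any distinct $x,x'\in X$, it contains a pair $(y,y')$ with $\|y-x\|$ and $\|y'-x'\|$ both at most $\frac14\|x-x'\|$.

For each pair $(y,y')$, we output the set from Lemma 2.1 with center $y$, with $R=3\|y-y'\|$, and with $w_i=8\cdot2^{-i/2}$. This takes $O(\varepsilon^{-d})$ points and time per pair.

Given a weighted cluster, let $x$ be a point of $X$ nearest to $c$, and let $\delta=\|c-x\|\le\rho$. Since $c\in\operatorname{conv}X$, some points of $X$ are farther than $\delta/2$ from $x$. Let $x'$ be one of them closest to $x$, and put $\Delta=\|x-x'\|$. For a random point $z$ of the cluster,

$$\delta\le\mathbf E\|z-x\|\le\frac\delta2+\frac{\mathbf E\|z-x\|^2}{\Delta}\le\frac\delta2+\frac{2\rho^2}{\Delta},$$

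and so $\delta\Delta\le4\rho^2$.

Let $(y,y')$ be the pair for $(x,x')$. Since $\|y-x\|<\Delta$, the choice of $x'$ forces $\|y-x\|\le\delta/2$. Thus $q=\|c-y\|\le\frac32\delta<3\Delta$, while $\frac32\Delta\le R\le\frac92\Delta$. It follows that $q\le2R$ and $qR\le27\rho^2$. If $i$ is the level of the cluster, then $q^2/\rho^2\le27q/R\le w_i^2$. So the cluster is served, and Theorem 1.2 follows. $\square$

## 7 Centroid sets and hyperbolic volume

For $c\in\operatorname{conv}X$, let $\rho_X(c)$ be the least radius of a weighted cluster with centroid $c$. A set $C$ serves all weighted clusters if and only if $\operatorname{dist}(c,C)\le\varepsilon\rho_X(c)$ for all $c\in\operatorname{conv}X$.

We recall some standard facts (see Rajan [12]). Since $\rho^2+\|c\|^2=\mathbf E\|x\|^2$, the graph of $\rho_X(c)^2+\|c\|^2$ is the lower convex hull of the points $(x,\|x\|^2)$, $x\in X$. Thus $\rho_X$ is continuous, and it vanishes only on $X$. Fix a Delaunay triangulation of $X$. On a simplex with vertices $x_0,\ldots,x_d$, barycentric coordinates $\varphi_0,\ldots,\varphi_d$, circumcenter $z$, and circumradius $R$, we have

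$$\rho_X(c)^2=\sum_k\varphi_k(c)\|c-x_k\|^2=R^2-\|c-z\|^2.\tag{5}$$

The map $(c,t)\mapsto(c,\|c\|^2+t^2)$ takes the upper half-space model of $\mathbf H^{d+1}$ to a projective model, in which geodesics are straight. So the hyperbolic convex hull of $X\cup\{\infty\}$ is the region above the graph of $\rho_X$. Integrating the volume element $t^{-d-1}\,dc\,dt$ gives

$$V(X)=\frac1d\,I(X),\qquad\text{where}\quad I(X)=\int_{\operatorname{conv}X}\rho_X(c)^{-d}\,dc.$$

**The limit.** We show that $\varepsilon^dN^*(X,\varepsilon)\to\theta_dI(X)/\omega_d$.

Let $\Delta$ be the smallest distance in $X$, let $x\in X$, and suppose that $q=\|c-x\|\le\Delta/2$. For a random point $z$ of a weighted cluster with centroid $c$, we have $q\le\mathbf E\|z-x\|\le(\rho^2+q^2)/\Delta$. Hence $\rho_X(c)^2\ge q\Delta/2$, and in particular $I(X)$ is finite.

Fix $0<\alpha\le\Delta/2$. Apply Lemma 2.1 around each $x\in X$, with $R=\alpha/2$ and $w_i=(2^{1-i}\alpha/\Delta)^{1/2}$. This serves all weighted clusters whose centroid is within $\alpha$ of $X$, using $n+O(n(\alpha/\Delta)^{d/2}\varepsilon^{-d})$ points.

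The set $F=\{c\in\operatorname{conv}X:\operatorname{dist}(c,X)\ge\alpha\}$ is compact and Jordan measurable, and $\rho_X$ is positive and continuous on it. As $r\to0$, the least number of balls of radius $r$ covering a cube $Q$ is $(\theta_d+o(1))\operatorname{vol}(Q)/(\omega_dr^d)$; see [15].

For an upper bound, take the cubes $Q$ of a fine grid that meet $F$, and cover each by balls of radius $\varepsilon\min_{Q\cap F}\rho_X$. For a lower bound, take finitely many small disjoint closed cubes $Q\subseteq F$ that nearly fill $F$. For small $\varepsilon$, no point is within $\varepsilon\max\rho_X$ of two of them. Each must be covered by balls of radius $\varepsilon\max_Q\rho_X$ centered at points of $C$.

After multiplication by $\varepsilon^d$, these two counts tend to upper and lower Riemann sums for $\frac{\theta_d}{\omega_d}\int_F\rho_X^{-d}$. Refining the cubes and then letting $\alpha\to0$ proves the formula for the limit.

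**The constant.** We now have $\gamma_d=\frac{\theta_d}{\omega_d}\sup_XI(X)/|X|$. The general bounds on $\gamma_d$ follow from the next lemma. As in [1], we integrate along rays from the vertices. To avoid an exponential loss, we share each point of a simplex among all of its vertices.

**Lemma 7.1** *Every $n$-point set $X$ spanning $\mathbf R^d$ satisfies $I(X)\le e^8n\omega_d/d$. For fixed $d$ and $n\to\infty$, there are sets with $I(X)\ge(1-o(1))\,n\omega_d/(32d)$.*

**Proof.** Let $\Sigma$ be a Delaunay simplex, with notation as in (5). Put $I_\Sigma=\int_\Sigma\rho_X^{-d}$, and let $\mathbf E$ refer to the probability density $\rho_X^{-d}/I_\Sigma$ on $\Sigma$.

Fix a vertex $x_k$. Write $c=x_k+t\beta(u)u$, where $u$ is a unit vector, $\beta(u)$ is the distance from $x_k$ to the opposite facet in direction $u$, and $t=1-\varphi_k\in[0,1]$. Then $dc=\beta^dt^{d-1}\,dt\,du$. By (5), $\rho_X^2=t\beta(\chi-t\beta)$, where $\chi\ge\beta$ is the length of the chord of the circumsphere from $x_k$ in direction $u$.

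So for fixed $u$, the density of $t$ is $t^{d/2-1}$ times an increasing function. The function $(1-t)\ln\frac1t$ is decreasing, and Chebyshev's integral inequality gives

$$\mathbf E\Big[\varphi_k\ln\frac1{1-\varphi_k}\Big]\le\frac d2\int_0^1t^{d/2-1}(1-t)\ln\frac1t\,dt=\frac{8(d+1)}{d(d+2)^2}.$$

Thus $G=\sum_k\varphi_k\ln\frac1{1-\varphi_k}$ satisfies $\mathbf E\,G\le8/d$.

By two applications of the weighted arithmetic–geometric mean inequality, the second one to (5),

$$\sum_k\varphi_k\Big(\frac{1-\varphi_k}{\|c-x_k\|}\Big)^d\ \ge\ e^{-dG}\prod_k\|c-x_k\|^{-d\varphi_k}\ \ge\ e^{-dG}\rho_X(c)^{-d}.$$

We integrate over $\Sigma$. By Jensen's inequality, the right side gives at least $e^{-8}I_\Sigma$. The $k$th term on the left equals $(1-t)\beta^{-d}$, so its integral is $\alpha_k/(d(d+1))$, where $\alpha_k$ is the solid angle of $\Sigma$ at $x_k$. The solid angles of all simplices at a point of $X$ add up to at most $d\omega_d$. Summing over the simplices yields $I(X)\le e^8n\omega_d/(d+1)$.

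For the lower bound, choose $n$ independent uniform points in a ball of radius $n^{1/d}$. Let $r=(8d)^{1/d}$, and suppose that $B(c,r)$ lies inside this ball. The number of points in $B(c,r)$ is binomial with mean $8d$. By Chebyshev's inequality, it is at least $2d$ with probability at least $\frac12$.

By Wendel's theorem [16], the convex hull of $2d$ independent uniform points of a ball contains its center with probability $\frac12$. So with probability at least $\frac14$, we have $c\in\operatorname{conv}X$ and $\rho_X(c)^d\le8d$. The admissible points $c$ fill a volume $(1-o(1))n\omega_d$, and so the expectation of $I(X)$ is at least $(1-o(1))n\omega_d/(32d)$. $\square$

For $d=1$, each gap between consecutive points contributes $\int_0^1(t(1-t))^{-1/2}dt=\pi$ to $I(X)$. Since $\theta_1=1$ and $\omega_1=2$, we get $\gamma_1=\pi/2$.

For $d=2$, there are fewer than $2n$ Delaunay triangles. The region above each of them is an ideal tetrahedron. Its volume is at most $v_3$, with equality for an equilateral triangle [11]. Large pieces of the triangular lattice have $2n-o(n)$ equilateral Delaunay triangles, and so $\sup_XV(X)/|X|=2v_3$. With $\theta_2=2\pi/\sqrt{27}$ (see [15]), we get $\gamma_2=8v_3/\sqrt{27}$. This completes the proof of Theorem 1.3. $\square$

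**Corollary 7.2** *The supremum of the volumes of convex hulls of $n$ points in $\mathbf H^{d+1}$ is at most $e^8n\omega_d/d^2$. As $n\to\infty$, it is at least $(1-o(1))\,n\omega_d/(32d^2)$.*

**Proof.** Given a polytope with nonempty interior, push its vertices to infinity along rays from an interior point. This only enlarges it. Then send one vertex to $\infty$ by an isometry and apply Lemma 7.1. Conversely, pulling the vertices of an ideal polytope inward along such rays gives compact polytopes whose volumes approach its volume. $\square$
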